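# THE COMMUNICATION COMPLEXITY OF PERSONALIZED FEDERATED COMPOSITE LEARNING WITH FORWARD-BACKWARD ENVELOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated composite optimization can be personalized by averaging the clients' forward-backward envelopes with a parameter $\lambda$. The guarantee for pFedFBE, the method proposed for this model, needs order $\epsilon^{-3}+\lambda\epsilon^{-2}$ communication rounds to reach an $\epsilon$-stationary point. We give a method that needs $O(\epsilon^{-3/2}+\lambda^{-1}\epsilon^{-2})$ rounds for every convex regularizer. For $\lambda$ above an explicit threshold, we prove a matching lower bound for zero-respecting algorithms with unlimited local computation. The bounds reveal a phase transition: as the Hessian dissimilarity grows from order $\epsilon$ to order $\epsilon\log^2(1/\epsilon)$, the optimal number of rounds jumps from $\epsilon^{-1}$ to $\epsilon^{-2}$. The method also has the optimal leading term under client sampling, and the optimal leading term in the number of stochastic oracle calls.

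## 1 INTRODUCTION

In federated learning (FL), clients train a model through a server while keeping their data (McMahan et al., 2017). Requirements such as sparsity or low rank lead to federated composite optimization (Yuan et al., 2021),

$$\min_{w\in\mathbb R^d}\ \frac1N\sum_{i=1}^N f_i(w)+h(w),$$

with smooth losses $f_i$ and a convex regularizer $h$. Huang et al. (2026) obtain linear speedup for its nonconvex version. When the data are heterogeneous, one often wants a separate model for each client (Fallah et al., 2020b; T. Dinh et al., 2020). The paper [pFedFBE] achieves this by replacing $f_i+h$ with its forward-backward envelope (FBE) $F_i$ and running FedAvg on their average $F$. Its main theorem bounds the mean squared gradient of $F$ up to a floor caused by minibatch bias. Making that bound at most $\epsilon^2$ takes order $\epsilon^{-3}+\lambda\epsilon^{-2}$ rounds, with full batches or batches of order $\epsilon^{-2}$.

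Methods for compositional problems reduce such bias. For meta-learning, LocalMOML uses $O(\epsilon^{-3})$ rounds and $O(N\epsilon^{-5})$ samples (Wang et al., 2023). The best general bounds we know are those of Jiang et al. (2022; 2026). They obtain $O(N\epsilon^{-4})$ samples under bounded variance, and $O(N\epsilon^{-3})$ under an extra condition that here would require mean-square Lipschitz sampled Hessians. These analyses treat $F$ as a generic smooth function, whose smoothness modulus here grows with $\lambda$. None gives fewer than order $\epsilon^{-2}$ iterations. For a single function with Lipschitz Hessian, $O(\epsilon^{-3/2})$ exact or $O(\epsilon^{-3})$ stochastic second-order calls suffice (Nesterov and Polyak, 2006; Arjevani et al., 2020). Those results do not apply to $F$, which need not be twice differentiable.

**Our Contributions.** Let $L$ and $\rho$ be the Lipschitz constants of the gradients and Hessians. Let $\gamma_G$ and $\gamma_H$ be their dissimilarities across clients, $\Delta$ the initial gap, and $\tau=\gamma_G/\lambda$.

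- We give a method that needs $O((\sqrt{\rho\epsilon}+\rho\tau)\Delta/\epsilon^2)$ rounds with full participation, without assuming bounded gradients or iterates. With $S$ random clients per round, the $\epsilon^{-2}$ term grows by the factor $1+\sqrt N/S$. The method makes $O(\lambda^{-3}\epsilon^{-4}+(1+N/\lambda)\epsilon^{-3}+N\epsilon^{-5/2})$ oracle calls (Theorem 1).
- We prove matching lower bounds on rounds for zero-respecting algorithms when $\lambda\ge\max\{2L,\sqrt{\rho\gamma_G}\}$. They locate a phase transition at $\gamma_G\gamma_H\approx\lambda\epsilon$, up to a squared logarithm (Corollary 1). The $\epsilon^{-4}$ term in the oracle count is also optimal (Theorem 3).

**Notations.** We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\Pi_r$ for projection onto the ball of radius $r$ about $0$. Set $\operatorname{avg}(a_i)=\frac1N\sum_i a_i$, $\operatorname{rms}(a_i)=\operatorname{avg}(\|a_i\|^2)^{1/2}$ and $f=\operatorname{avg}(f_i)$. In upper bounds, the positive constants $c,C$ and those in $\lesssim$ depend only on $\kappa=\lambda/(\lambda-L)$, and are absolute for $\lambda\ge2L$. In lower bounds they are absolute. Batch sizes are rounded up to positive integers.

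## 2 PERSONALIZED FEDERATED LEARNING WITH A SERVER-SIDE MODEL (PFEDSM)

### 2.1 PROBLEM FORMULATION

Let $H(z)=\min_\theta\{h(\theta)+\frac\lambda2\|\theta-z\|^2\}$. This function is convex and $\lambda$-smooth, so its gradient is $1/\lambda$-cocoercive. The FBE (Stella et al., 2017) and the personalized objective are

$$F_i(w)=f_i(w)-\frac{\|\nabla f_i(w)\|^2}{2\lambda}+H\Big(w-\frac{\nabla f_i(w)}\lambda\Big),\qquad F=\operatorname{avg}(F_i).\tag{1}$$

The map

$$G(w,u)=u+\nabla H(w-u/\lambda)=\lambda\big(w-\operatorname{prox}_{h/\lambda}(w-u/\lambda)\big)$$

is $\lambda$-Lipschitz in $w$ and $1$-Lipschitz in $u$. With $G_i(w)=G(w,\nabla f_i(w))$,

$$\nabla F=\operatorname{avg}\big((I-\nabla^2f_i/\lambda)G_i\big).\tag{2}$$

The personalized models $w-G_i(w)/\lambda$ lie within $2\tau$ of one another, so $\tau$ measures the amount of personalization.

In each round, an independent uniform subset of $S$ clients receives a message, computes, and replies. We charge every algorithm at least one round. An oracle call returns the gradient and Hessian of a sample loss $\tilde f_i(\cdot,\xi)$ at one point, for a fresh or previously drawn $\xi$. An output $\hat w$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$.

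A *sweep* continues until every client has replied once. Its expected length $Q$ is $1$ when $S=N$, and $O((N/S)\log(2N))$ in general.

### 2.2 PFEDSM: ALGORITHM

Using the constants of Assumption 1 below, put

$$\ell=L+\rho\tau,\quad \Gamma=21\kappa^2\gamma_G,\quad \beta=2000\kappa^4\ell,\quad \mu=\min\{1,\sqrt{\ell/\lambda}\},\quad M=\min\{N,\mu^{-2}\}.$$

We clip only the vectors that multiply Hessians in (2):

$$P_i=\Pi_\Gamma G_i,\qquad J=\operatorname{avg}(\nabla^2f_i\,P_i)/\lambda,\qquad D=\operatorname{avg}(G_i)-J.$$

**Steps.** Given estimates $\hat u_i$ of $\nabla f_i(w)$ and $\hat J$ of $J(w)$, a step of length $s$ is

$$\begin{aligned}\hat x&=\arg\min_x\ \langle\operatorname{avg}(\hat u_i)-\hat J,x\rangle+\operatorname{avg}\big(H(x-\hat u_i/\lambda)\big)+\tfrac\beta2\|x-w\|^2,\\ v&=\beta(w-\hat x),\qquad w^+=w-sv/\|v\|,\end{aligned}\tag{3}$$

with $w^+=w$ if $v=0$. As in prox-linear methods (Zhang and Xiao, 2020), the convex function is kept intact. The subproblem is smooth and strongly convex, and needs no data. Solving it to gradient norm $\epsilon$ suffices, since this amounts to changing $\hat J$ by at most $\epsilon$.

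The iterates move in epochs of length $R$, each with $n$ checkpoints, where

$$R=\sqrt{\epsilon/\rho},\qquad n=1+\lfloor\tau/R\rfloor,\qquad r=R/n,\qquad s=r/\lceil\beta r/\epsilon\rceil.$$

In particular, $\rho\tau r\le\epsilon$.

**Sweeps.** An epoch begins with a sweep at its first point $y_0$. Client $i$ draws a batch $\mathcal B$ of size $b=4\sigma_HR(\sigma_G/M+\sigma_HR)/\epsilon^2$ and sends

$$A_i=\nabla^2\tilde f_i(y_0,\mathcal B),\qquad u_i=(1-\alpha)\big(u_i^--\nabla\tilde f_i(y_0^-,\mathcal B)\big)+\nabla\tilde f_i(y_0,\mathcal B).\tag{4}$$

A superscript $-$ denotes the previous epoch, and $\alpha=\sigma_HR/(\sigma_G+\sigma_HR)$, with $\alpha=0$ if $\sigma_H=0$. This is the STORM update (Cutkosky and Orabona, 2019). In the first epoch, $u_i$ is instead a mean of $\sigma_G^2/(M\epsilon^2)$ stochastic gradients.

For the rest of the epoch, fix $p_i=\Pi_\Gamma G(y_0,u_i)$, $\Phi_i(w)=\nabla^2f_i(w)p_i/\lambda$ and $\Phi=\operatorname{avg}(\Phi_i)$. In the same sweep, each client sends a mean of $\tau^2\sigma_H^2/(N\epsilon^2)$ fresh samples of $\Phi_i(y_0)$. Their average is $z_0$.

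**Checkpoints.** At checkpoint $y_k$ with $k\ge1$, let $2^j$ be the largest power of two dividing $k$. Set

$$t_j=2^j/\sqrt N,\quad \vartheta_j=\min\{t_j^{3/2},t_j^{1/2}\},\quad \nu_j=\lceil N\vartheta_j/S\rceil,\quad \pi_j=1-(1-S/N)^{\nu_j}.$$

The server runs $\nu_j$ rounds. Each client that appears reports, once, a mean $Z_i$ of $b_j=2^{j/2}\tau^2\sigma_H^2/(N\pi_j\epsilon^2)$ fresh samples of $\Phi_i(y_k)-\Phi_i(y_{k-2^j})$. Then

$$z_k=z_{k-2^j}+\frac1{N\pi_j}\sum_{i\text{ appeared}}Z_i.\tag{5}$$

This adapts nested and tree-based variance reduction (Zhou et al., 2018; Arora et al., 2023). Until the next checkpoint, the server uses

$$\hat u_i=u_i+\Pi_{LR}\big(A_i(w-y_0)\big),\quad \hat P_i=\Pi_\Gamma G(w,\hat u_i),\quad \hat J=z_k+\operatorname{avg}\big(A_i(\hat P_i-p_i)\big)/\lambda.\tag{6}$$

**Output.** Among all $T$ steps, choose $t^*$ uniformly from the $\lceil T/2\rceil$ with smallest $\|v_t\|$, and make a final sweep at $w_{t^*}$. Each client forms $\hat u_i$ from $\sigma_G^2/\epsilon^2$ fresh gradients. It then estimates $\nabla^2f_i(w_{t^*})\Pi_\Gamma G(w_{t^*},\hat u_i)/\lambda$ from $\tau^2\sigma_H^2/(N\epsilon^2)$ fresh Hessians. The average of these products is $\hat J$.

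---
**Algorithm 1:** pFedSM

---
**input:** initial point $w=w_0$ and accuracy parameter $\epsilon$.

1. Repeat for $\lceil\Delta/(\epsilon R)\rceil$ epochs:
   - Set $y_0=w$ and collect $u_i,A_i,z_0$ in one sweep.
   - For $k=0,\dots,n-1$: set $y_k=w$, compute (5) if $k\ge1$, and take $r/s$ steps (3) on the server using (6).
2. Make the final sweep at $w_{t^*}$ and return the resulting $\hat x$ from (3).

---

## 3 CONVERGENCE

**Assumption 1** *The constants $L,\rho$ are positive, and the following hold for all $i,w,w'$.*

(A1) *The function $h$ is proper, closed and convex, and $F(w_0)-\inf F\le\Delta$.*

(A2) *Each $f_i$ is $C^2$, and $\|\nabla^2f_i(w)\|_{\rm op}\le L<\lambda$.*

(A3) *$\operatorname{rms}(\nabla^2f_i(w)-\nabla^2f_i(w'))\le\rho\|w-w'\|$.*

(A4) *The sample losses are $C^2$. Their gradients and Hessians are unbiased, with variances at most $\sigma_G^2$ and $\sigma_H^2$.*

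(A5) *$\|\nabla f_i(w)-\nabla f(w)\|\le\gamma_G$ and $\|\nabla^2f_i(w)-\nabla^2f(w)\|\le\gamma_H$.*

These conditions are weaker than those of [pFedFBE]. We drop its bounds on gradients, subgradients and iterates, and require (A3) only in mean square.

The first lemma shows that clipping preserves descent.

**Lemma 1** *The map $J$ is $21\kappa^2\ell$-Lipschitz. At every point,*

$$\langle\nabla F,D\rangle\ge\frac{\|\nabla F\|^2}{18\kappa^2},\qquad \|D-\nabla F\|\le\frac{4\kappa L}\lambda\|\nabla F\|.$$

Define the error of the estimates at $w$ by

$$\mathcal E=\|\operatorname{avg}(\hat u_i)-\nabla f(w)\|+\|\hat J-J(w)\|+\mu\operatorname{rms}(\hat u_i-\nabla f_i(w)).$$

Individual gradient errors are discounted by $\mu$. This gives linear speedup for up to $\lambda/\ell$ clients despite the nonlinear proximal map. Let $\mathcal E'$ be the error of the final estimates, measured with $1$ in place of $\mu$.

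**Lemma 2** *Take $T$ steps (3) with $s\le\epsilon/\beta$ and $Ts\ge\Delta/\epsilon$, and select $t^*$ as above. For any estimates satisfying $\mathbb E\mathcal E_t^2\lesssim\epsilon^2$ for all $t$ and $\mathbb E\mathcal E'^2\lesssim\epsilon^2$, the output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\lesssim\epsilon^2$.*

The next two lemmas verify this hypothesis for Algorithm 1.

**Lemma 3** *Every checkpoint satisfies $\mathbb E\|z_k-\Phi(y_k)\|^2\lesssim\epsilon^2$. In one epoch, the updates (5) use $O((1+\sqrt N/S)\tau/R)$ rounds and $O((N+\tau^2\sigma_H^2/\epsilon^2)\tau/R)$ expected oracle calls.*

**Lemma 4** *In Algorithm 1, $\mathbb E\mathcal E_t^2\lesssim\epsilon^2$ for all $t$, and $\mathbb E\mathcal E'^2\lesssim\epsilon^2$.*

**Theorem 1** *Suppose Assumption 1 holds and $0<\epsilon^3\le\rho\Delta^2$. Algorithm 1 with accuracy parameter $c\epsilon$ returns an $\epsilon$-stationary point. Its expected number of rounds is*

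$$O\left(Q\frac{\sqrt\rho\,\Delta}{\epsilon^{3/2}}+\Big(1+\frac{\sqrt N}S\Big)\frac{\rho\gamma_G\Delta}{\lambda\epsilon^2}\right).\tag{7}$$

*Its expected total number of oracle calls is*

$$O\left(\frac{\rho\gamma_G^3\sigma_H^2\Delta}{\lambda^3\epsilon^4}+\frac NM\frac{\sigma_G\sigma_H\Delta}{\epsilon^3}+N\Big[\frac{\sigma_H^2\Delta}{\sqrt\rho\,\epsilon^{5/2}}+\frac{\sigma_G^2+(\rho\tau+\sqrt{\rho\epsilon})\Delta}{\epsilon^2}\Big]\right).\tag{8}$$

For very similar clients, one client can take the steps locally, as in methods for smooth FL (Karimireddy et al., 2020; Patel et al., 2022).

**Theorem 2** *Suppose Assumption 1 holds. If $\tau\gamma_H\le c\epsilon$, an $\epsilon$-stationary point can be found in $O(Q(1+\gamma_H\Delta/\epsilon^2))$ expected rounds. If $\gamma_G\le c\epsilon$, one round suffices.*

**Remark.** Bounds (7) and (8) are nonincreasing in $\lambda$. The quantity $\rho\tau$ is analogous to the Hessian-variation term in the meta-learning smoothness bound of Fallah et al. (2020a).

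Algorithm 1 uploads one $d\times d$ matrix per client per epoch. Clients can instead keep $A_i$ and evaluate their parts of (6) in one sweep per step. This gives the same iterates and oracle count with messages of size $O(d)$, in $O(Q(\ell+\sqrt{\rho\epsilon})\Delta/\epsilon^2)$ rounds.

## 4 LOWER BOUNDS

We use the zero-respecting model of Carmon et al. (2020) in its distributed form (Patel et al., 2022), with $w_0=0$. A call *exposes* a coordinate if the returned gradient, Hessian or proximal point has a nonzero entry or row there. Each party queries only points supported on coordinates exposed in earlier rounds or by its own earlier calls. The output is supported on exposed coordinates. Randomization, dimension, message size and local computation are unrestricted. The methods above belong to this class when (3) is solved by gradient steps.

To prove the $\rho\tau\epsilon^{-2}$ term, we place a hard chain inside the derivative $\partial_y b$ of a function $b(x,y)$. Multiplying a standard chain by a cutoff in $y$ would make the third derivatives grow with the length of the chain. The next lemma avoids this by organizing the chain as a binary tree with a separate length scale at each level.

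**Lemma 5** *Let $T\ge2$ be a power of two and $\Lambda=2^k$ with integer $k\ge0$. There are smooth functions $V,a,q_1,\dots,q_T$ on $\mathbb R^T$ and $b^0$ on $\mathbb R^{T+1}$ with the following properties.*

*(i) For $|y|\le1$, $b^0(x,y)=y\,(V-a-\sum_jq_j)(x)$. If $k=0$, then $b^0=0$.*

*(ii) For $0\le l\le3$, $\sum_j\|\nabla^lq_j\|\le C$. Up to absolute constants, the following bounds hold:*

| | $l=0$ | $l=1$ | $l=2$ | $l=3$ |
|---|---|---|---|---|
| $\Vert\nabla^l a\Vert$ | $T$ | $T^{1/4}$ | $\Lambda^{-1}$ | $\Lambda^{-2}$ |
| $\Vert\nabla^l b^0\Vert$ | $\Lambda^2$ | $\min\{\Lambda,T\}$ | $(k+1)^2$ | $1$ |

*(iii) We have $\partial_ja=0$ where $x_j\le0$, and $q_j=0$ where $x_j=0$. Near a point with $x_j=\dots=x_T=0$, none of $a,b^0,q_1,\dots,q_T$ depends on $x_{j+1},\dots,x_T$, and only $q_j$ can depend on $x_j$.*

*(iv) All partial derivatives of $V$ are nonnegative. If $x_{T-1}=0$, there is $j$ with $x_j\le2T$ such that either $x_j<-1$ or $\partial_jV(x)\ge1$.*

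We combine this chain with alternating ownership of links (Arjevani and Shamir, 2015), Bernoulli hiding (Arjevani et al., 2023), and the mean-square scaling used for finite sums (Fang et al., 2018).

**Theorem 3** *Let $N\ge2$, $\lambda>L$, $\lambda^2\ge\rho\gamma_G$ and $\epsilon\le c\min\{L^2/\rho,(\rho\Delta^2)^{1/3}\}$. Consider a zero-respecting algorithm that returns an $\epsilon$-stationary point on every instance satisfying Assumption 1. Its worst-case expected cost obeys the following bounds.*

*(a) If $\gamma_G\ge C\epsilon$, it needs $\Omega(\min\{\gamma_H,\sqrt{\rho\epsilon}\}\Delta/\epsilon^2)$ rounds.*

*(b) If $\gamma_G\ge C\epsilon$ and*

$$\tau\gamma_H\ge C\epsilon\log^2(2+\rho\tau^2/\epsilon),\tag{9}$$

*it needs $\Omega((\sqrt{\rho\epsilon}+\rho\tau)\Delta/\epsilon^2)$ rounds.*

*(c) If, in addition to the conditions of (b), $\tau\gamma_H\ge CN\epsilon$ and $\rho\tau^2\ge CN^{5/2}\epsilon$, it needs $\Omega((1+\sqrt N/S)\rho\tau\Delta/\epsilon^2)$ rounds.*

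*(d) If $\sigma_G,\sigma_H>0$ and $\epsilon\le c\min\{\gamma_H^2/\rho,\ \rho\sigma_G^2/\sigma_H^2,\ \Delta\sigma_H/\sigma_G\}$, it needs $\Omega(\rho\tau^3\sigma_H^2\Delta/\epsilon^4+\sigma_G\sigma_H\Delta/\epsilon^3)$ oracle calls.*

*Parts (a)–(c) hold with exact oracles. In (a), (b) and (d), every individual Hessian is $\rho$-Lipschitz.*

**Corollary 1** *In the setting of Theorem 3, let $S=N$ and $\lambda\ge2L$. The minimax number of rounds for zero-respecting algorithms is:*

| Regime | Rounds |
|---|---|
| $\gamma_G\le c\epsilon$ | $1$ |
| $\gamma_G\ge C\epsilon$ and $\tau\gamma_H\le c\epsilon$ | $\Theta(1+\min\{\gamma_H,\sqrt{\rho\epsilon}\}\Delta/\epsilon^2)$ |
| $\gamma_G\ge C\epsilon$ and (9) | $\Theta(\sqrt\rho\,\Delta/\epsilon^{3/2}+\rho\gamma_G\Delta/(\lambda\epsilon^2))$ |

The corollary follows directly from Theorems 1–3. In the second row, if $\gamma_H>\sqrt{\rho\epsilon}$, then $\rho\tau\le\sqrt{\rho\epsilon}$ and the upper bound comes from Theorem 1.

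**Remark.** Under the conditions of (c), the second term of (7) dominates, so (7) is tight for every $S$ when $\lambda\ge2L$. That lower bound uses the mean-square form of (A3). Part (d) matches the first term of (8), and also the second when $N\le\lambda/\ell$. Its $\epsilon^{-3}$ term is the FBE counterpart of the bound of Arjevani et al. (2020).

## 5 CONCLUSION

The cost of FBE personalization is governed by the spread $\gamma_G/\lambda$ of the personalized models, and a nonsmooth regularizer adds no factor of $\lambda$. Our lower bounds do not cover algorithms outside the zero-respecting class, the range $\lambda^2<\rho\gamma_G$, or the logarithmic window around the transition. We also leave open the optimal dependence on $N$ and $S$ in the lower-order terms.

## REFERENCES

[pFedFBE] Personalized federated composite learning with forward-backward envelopes. Anonymous manuscript.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

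Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

A. Fallah, A. Mokhtari, and A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. AISTATS, 2020a.

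A. Fallah, A. Mokhtari, and A. Ozdaglar. Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach. NeurIPS, 2020b.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

K. Huang, S. Pu, and K. H. Johansson. Achieving linear speedup for composite federated learning. arXiv:2602.03357, 2026.

W. Jiang, G. Li, Y. Wang, L. Zhang, and T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. NeurIPS, 2022.

W. Jiang, S. Yang, Y. Wang, L. Zhang, and Z. Li. Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator. arXiv:2609.15723, 2026.

S. P. Karimireddy et al. Mime: Mimicking centralized stochastic algorithms in federated learning. arXiv:2008.03606, 2020.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

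Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. Math. Program., 2006.

K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

L. Stella, A. Themelis, and P. Patrinos. Forward-backward quasi-Newton methods for nonsmooth optimization problems. Comput. Optim. Appl., 2017.

C. T. Dinh, N. Tran, and T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

B. Wang, Z. Yuan, Y. Ying, and T. Yang. Memory-based optimization methods for model-agnostic meta-learning and personalized federated learning. JMLR, 2023.

H. Yuan, M. Zaheer, and S. Reddi. Federated composite optimization. ICML, 2021.

J. Zhang and L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357, 2020.

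D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

# A APPENDIX

## A.1 PROOF OF LEMMA 1

Each $P_i$ is $2\lambda$-Lipschitz and bounded by $\Gamma$. By (A2) and (A3), $J$ is Lipschitz with constant $2L+\rho\Gamma/\lambda\le21\kappa^2\ell$.

Fix $w$, and let $G_0=G(w,\nabla f(w))$ and $g=\|G_0\|$. By (A5), $\|G_i-G_0\|\le\gamma_G$. If $g\le20\kappa^2\gamma_G$, nothing is clipped and $D=\nabla F$.

Otherwise, write $\Pi_\Gamma G_0=tG_0$ with $t\in[0,1]$, and put $A=\nabla^2f(w)/\lambda$. Projections are nonexpansive, so

$$\|\nabla F-(I-A)G_0\|,\ \ \|D-(I-tA)G_0\|\ \le\ 2\gamma_G\ \le\ \frac g{10\kappa^2}.$$

The symmetric matrices $I-A$ and $I-tA$ commute and have spectra in $[1/\kappa,2]$. Hence

$$\langle\nabla F,D\rangle\ge\frac{g^2}{\kappa^2}\Big(1-\frac4{10}-\frac1{100}\Big)\ge\frac{g^2}{2\kappa^2},\qquad \frac g{2\kappa}\le\|\nabla F\|\le3g.$$

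Also $\|D-\nabla F\|\le(L/\lambda)\max_i\|G_i\|\le2Lg/\lambda$. Both inequalities follow. ∎

## A.2 PROOF OF LEMMA 2

Following Davis and Drusvyatskiy (2019), we use the potential

$$\mathcal M(w)=\min_x\{F(x)+\tfrac\beta2\|x-w\|^2\}.$$

A minimizer $x$ exists because $F$ is continuous and bounded below. It satisfies $g:=\nabla F(x)=\beta(w-x)$. For a step at $w$, define

$$e_i=\hat u_i-\nabla f_i(x),\qquad e_0=\operatorname{avg}(e_i)-\hat J+J(x),$$

$$\delta_i=\nabla H(\hat x-\hat u_i/\lambda)-\nabla H(x-\nabla f_i(x)/\lambda),\qquad \bar\delta=\operatorname{avg}(\delta_i).$$

Optimality in (3) gives $v=D(x)+e_0+\bar\delta$. Cocoercivity gives

$$\langle\delta_i,\hat x-x\rangle\ge\frac{\|\delta_i\|^2+\langle\delta_i,e_i\rangle}\lambda\ge\frac{\|\delta_i\|^2-\|e_i\|^2}{2\lambda}.$$

Average over $i$, apply Jensen's inequality, and substitute $\hat x-x=(g-v)/\beta$. With $\theta=\beta/(2\lambda)$, this yields

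$$(1+\theta)\|\bar\delta\|^2\le\|\bar\delta\|\,\|g-D(x)-e_0\|+\theta\operatorname{rms}(e_i)^2.$$

Solving for $\|\bar\delta\|$, we obtain

$$\|v-D(x)\|\le2\|e_0\|+\frac{\|g-D(x)\|}{1+\theta}+\sqrt{\frac\theta{1+\theta}}\operatorname{rms}(e_i).$$

By Lemma 1 and $\|x-w\|=\|g\|/\beta$, the three terms are at most

$$2\mathcal E+44\kappa^2\frac\ell\beta\|g\|,\qquad 8\kappa\frac\ell\beta\|g\|,\qquad \sqrt{\frac\beta\ell}\,\mathcal E+\frac\ell\beta\|g\|.$$

The choice of $\beta$ therefore gives $\|v-D(x)\|\le\|g\|/(36\kappa^2)+C\mathcal E$. Applying Lemma 1 again,

$$\langle g,v\rangle\ge\frac{\|g\|^2}{36\kappa^2}-C\mathcal E\|g\|,\qquad \|v\|\lesssim\|g\|+\mathcal E,\qquad \|g\|\lesssim\|v\|+\mathcal E.\tag{10}$$

Let $\nu=v/\|v\|$, with $\nu=0$ if $v=0$. If $C\mathcal E\le\|g\|/(72\kappa^2)$, then (10) gives $\langle g,\nu\rangle\gtrsim\|g\|\gtrsim\|v\|$. Otherwise $\|g\|$ and $\|v\|$ are both $O(\mathcal E)$. In either case, $\langle g,\nu\rangle\ge c\|v\|-C\mathcal E$. Using $x$ as a candidate in the definition of $\mathcal M(w^+)$,

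$$\mathcal M(w^+)\le\mathcal M(w)-s(c\|v\|-C\mathcal E)+\beta s^2/2.$$

Since $\inf F\le\mathcal M\le F$, summation gives, on every sample path,

$$\frac1T\sum_t\|v_t\|\lesssim\epsilon+\frac1T\sum_t\mathcal E_t.$$

The selection rule ensures $\|v_{t^*}\|\le\frac2T\sum_t\|v_t\|$ and $\mathbb E\mathcal E_{t^*}^2\le\frac2T\sum_t\mathbb E\mathcal E_t^2$. Thus $\|v_{t^*}\|$ and $\mathcal E_{t^*}$ have second moments $O(\epsilon^2)$.

Now let $\hat x,v'$ come from the final estimates. Applying (10) to both sets of estimates at $w_{t^*}$ gives $\|v'\|\lesssim\|v_{t^*}\|+\mathcal E_{t^*}+\mathcal E'$. Moreover, $v'=\operatorname{avg}(G(\hat x,\hat u_i))-\hat J$, so

$$\|D(\hat x)-v'\|\le\mathcal E'+22\kappa^2\ell\|v'\|/\beta.$$

Lemma 1 gives $\|\nabla F(\hat x)\|\le18\kappa^2\|D(\hat x)\|$, which proves the claim. ∎

## A.3 PROOF OF LEMMA 3

Condition on the history before an update (5) of level $j$, and set $a_i=\Phi_i(y_k)-\Phi_i(y_{k-2^j})$. Then

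$$\operatorname{rms}(a_i)\le\rho\Gamma2^jr/\lambda\lesssim2^j\epsilon.$$

Each client appears with probability $\pi_j$, so the increment is unbiased. Two given clients are both absent from a round with probability at most $(1-S/N)^2$. The appearance indicators $X_i$ therefore have a common covariance $\varrho\in[-\pi_j(1-\pi_j),0]$. Consequently,

$$\operatorname{Var}\Big(\sum_iX_ia_i\Big)=(\pi_j(1-\pi_j)-\varrho)\sum_i\|a_i\|^2+\varrho\Big\|\sum_ia_i\Big\|^2\le2\pi_j(1-\pi_j)\sum_i\|a_i\|^2.$$

Adding the sampling noise and using $1-\pi_j\le e^{-\vartheta_j}$, the increment has variance at most

$$\frac{2(1-\pi_j)}{N\pi_j}\operatorname{rms}(a_i)^2+\frac{4\Gamma^2\sigma_H^2}{\lambda^2N\pi_jb_j}\lesssim\epsilon^2\Big(\frac{t_j^2}{e^{\vartheta_j}-1}+2^{-j/2}\Big).$$

The fraction on the right is $O(\min\{t_j^{1/2},t_j^{-1/2}\})$. Since $t_j$ doubles with $j$, these variances sum to $O(\epsilon^2)$.

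The error of $z_k$ is the error of $z_0$ plus one increment error for each nonzero binary digit of $k$. These are martingale differences, and the increments have distinct levels. The variance of $z_0$ is $O(\epsilon^2)$, so the error bound follows.

Level $j$ occurs at most $(n-1)2^{-j}\le2^{-j}\tau/R$ times per epoch. The cost bounds follow from

$$\sum_j2^{-j}\nu_j\le2+\frac{\sqrt N}S\sum_j\frac{\vartheta_j}{t_j}\lesssim1+\frac{\sqrt N}S,\qquad \sum_j2^{-j}N\pi_jb_j\lesssim N+\frac{\tau^2\sigma_H^2}{\epsilon^2}.\qquad∎$$

## A.4 PROOF OF LEMMA 4

Let $e_i=u_i-\nabla f_i(y_0)$, and let $\eta_i(\cdot)$ be the gradient noise of the batch in (4). Then

$$e_i=(1-\alpha)e_i^-+\big[\alpha\eta_i(y_0^-)+\eta_i(y_0)-\eta_i(y_0^-)\big].$$

Conditionally on the past, the brackets are centered and independent across clients. Integrating the Hessian noise between $y_0^-$ and $y_0$ bounds the variance of each by

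$$(\alpha\sigma_G+\sigma_HR)^2/b\le4\sigma_H^2R^2/b\le\alpha M\epsilon^2.$$

Induction over epochs gives $\mathbb E\|e_i\|^2\le M\epsilon^2$ and $\mathbb E\|\operatorname{avg}(e_i)\|^2\le M\epsilon^2/N$. The error $E_i=A_i-\nabla^2f_i(y_0)$ satisfies $R^2\mathbb E\|E_i\|^2\le\epsilon^2$.

Consider an iterate $w$ with current checkpoint $y_k$, so that $\|w-y_0\|\le R$ and $\|w-y_k\|\le r$. The vector $\nabla f_i(w)-\nabla f_i(y_0)$ has norm at most $LR$. The projection in (6) therefore does not increase the error, and Taylor's formula gives

$$\operatorname{rms}(\hat u_i-\nabla f_i(w)-e_i)\le R\operatorname{rms}(E_i)+\rho R^2/2.$$

Next,

$$\begin{aligned}\hat J-J(w)={}&[z_k-\Phi(y_k)]+[\Phi(y_k)-\Phi(w)]\\&+\operatorname{avg}\big((A_i-\nabla^2f_i(w))(\hat P_i-p_i)\big)/\lambda+\operatorname{avg}\big(\nabla^2f_i(w)(\hat P_i-P_i(w))\big)/\lambda.\end{aligned}$$

We have $\|\hat P_i-p_i\|\le2\lambda R$ and $L/\lambda\le\mu$. The last three terms thus have norms at most

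$$\rho\Gamma r/\lambda,\qquad 2R(\operatorname{rms}(E_i)+\rho R),\qquad \mu\operatorname{rms}(\hat u_i-\nabla f_i(w)).$$

These inequalities hold on every sample path, so the dependence of $w$ on the samples is harmless. Together they give

$$\mathcal E\lesssim\epsilon+\|\operatorname{avg}(e_i)\|+\mu\operatorname{rms}(e_i)+R\operatorname{rms}(E_i)+\|z_k-\Phi(y_k)\|.$$

Each term has second moment $O(\epsilon^2)$, by $M\le N$, $\mu^2M\le1$ and Lemma 3.

In the final sweep, each gradient estimate has mean squared error at most $\epsilon^2$. Given these estimates, $\hat J$ has variance $O(\epsilon^2)$ and bias at most $\operatorname{rms}(\hat u_i-\nabla f_i)$. This bounds $\mathcal E'$. ∎

## A.5 PROOF OF THEOREM 1

Lemmas 2 and 4 give the accuracy claim. There are at most $2\Delta/(\epsilon R)$ epochs. Each uses one sweep and the rounds counted in Lemma 3. Since $R^2=\epsilon/\rho$, this gives (7).

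Using $\tau^2\le\tau^3/R+R^2$ for the cost of $z_0$, the expected number of calls per epoch is

$$O\Big(N+\frac{N\tau}R+\frac{N\sigma_G\sigma_HR}{M\epsilon^2}+\frac{N\sigma_H^2R^2}{\epsilon^2}+\frac{\tau^3\sigma_H^2}{R\epsilon^2}\Big).$$

Initialization and the final sweep add at most another such amount, plus $O(N\sigma_G^2/\epsilon^2)$. Summing gives (8). ∎

## A.6 PROOF OF THEOREM 2

It suffices to verify Lemma 2 when $\tau\gamma_H\le\epsilon$ or $\gamma_G\le\epsilon$, and then rescale $\epsilon$ by a constant.

Suppose $\tau\gamma_H\le\epsilon$. Use epochs of length $R=\min\{\epsilon/\gamma_H,\Delta/\epsilon\}$ and steps of length $R/\lceil\beta R/\epsilon\rceil$. One sweep collects estimates $u_i$ of the gradients at the start of the epoch, with mean squared error at most $\epsilon^2$. In the next round, an available client $i_0$ receives them and takes all steps of the epoch. It uses

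$$\hat u_i=u_i-u_{i_0}+\nabla\tilde f_{i_0}(w,\mathcal B),\qquad \hat J=\nabla^2\tilde f_{i_0}(w,\mathcal B)\operatorname{avg}\big(\Pi_\Gamma G(w,\hat u_i)\big)/\lambda,$$

with fresh batches of size $(\sigma_G^2+\tau^2\sigma_H^2)/\epsilon^2$.

All sampling errors have second moments $O(\epsilon^2)$. By (A5), the remaining gradient error is at most $2\gamma_HR\le2\epsilon$. Replacing every Hessian by that of client $i_0$ changes $J$ by at most $2\gamma_H\Gamma/\lambda\lesssim\epsilon$. Lemma 2 therefore applies after $\lceil\Delta/(\epsilon R)\rceil$ epochs and the final sweep.

If $\gamma_G\le\epsilon$, one client performs all steps and the final computation. It uses its own batch gradient for every $\hat u_i$ and sets $\hat J=0$. Apart from sampling noise, the errors are at most $2\gamma_G$ and $\|J\|\le\Gamma\lesssim\epsilon$. ∎

## A.7 PROOF OF LEMMA 5

**Construction.** Set $s_m=2^m\eta_m$, where

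$$\eta_m=\begin{cases}\max\{2^{-m/4},\,2^{-(k-m)/4},\,1/(k+1)\},&0\le m\le k,\\2^{-(m-k)/4},&m>k.\end{cases}$$

Then $s_0=1$, $s_m\le2^m$, $2^{3/4}\le s_{m+1}/s_m\le2^{5/4}$ and $\sum_m\eta_m\le C$. Define $g_0=6$ and $g_m=2g_{m-1}+6s_m$. The summability of $\eta_m$ gives $g_m\le C2^m$.

Fix smooth nondecreasing functions $\chi$ and $\varphi$ such that:

- $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$;
- $\varphi=0$ on $(-\infty,1/4]$, $\varphi=3$ on $[3,\infty)$, and $\varphi'\ge1$ on $[1/2,2]$.

Put $\varphi_0(z)=2\varphi(1+z/2)-2\varphi(1)$. Then $\varphi_0(0)=0$ and $\varphi_0'\ge1$ on $[-1,2]$. Also fix a smooth compactly supported $\psi$ with $\psi(y)=y$ on $[-1,1]$.

Consider the binary tree of dyadic subintervals of $[0,T)$, with leaves $[j-1,j)$. An interval of length $2^m$ has level $m$. Set $V_{[j-1,j)}=\varphi_0(x_j)$. For an interval $I$ of level $m\ge1$, with midpoint $j$, right endpoint $j'$ and halves $I^-,I^+$, define

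$$\chi_I=\chi(x_j/s_m),\qquad t_I=s_m\big[\varphi(x_j/s_m)+\varphi(x_{j'}/s_m)\big]+g_{m-1}\chi_I,$$

$$V_I=t_I+(1-\chi_I)V_{I^-}+\chi_IV_{I^+}.$$

Let $V=V_{[0,T)}$. Define weights by $\omega_{[0,T)}=1$, $\omega_{I^-}=\omega_I(1-\chi_I)$ and $\omega_{I^+}=\omega_I\chi_I$. Expanding the recursion gives

$$V=\sum_{m=1}^{\log_2T}U_m+\sum_jq_j,\qquad U_m=\sum_{|I|=2^m}\omega_It_I,\qquad q_j=\omega_{[j-1,j)}\varphi_0(x_j).$$

With $m$ restricted to $1\le m\le\log_2T$, set

$$a=\sum_{m>k}U_m,\qquad b^0(x,y)=\sum_{m\le k}s_m\psi(y/s_m)U_m(x).$$

Property (i) holds because $s_m\ge1$.

**Property (ii).** Let $W_m^l=\sum_{|I|=2^m}\|\nabla^l\omega_I\|$. Then $W_m^0=1$, and $W^l_m=0$ at the root for $l\ge1$. The factors $\chi_I$ and $1-\chi_I$ are nonnegative and sum to one, so the product rule gives

$$W_{m-1}^l\le W_m^l+C\sum_{l'=1}^ls_m^{-l'}W_m^{l-l'}.$$

Induction on $l$ and the geometric growth of $s_m$ yield $W_m^l\le Cs_m^{-l}$ for $l\le3$. At level zero, this gives the bound on the $q_j$.

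Since $\|\nabla^lt_I\|\le C2^ms_m^{-l}$, we also obtain

$$\|\nabla^lU_m\|\le C2^ms_m^{-l},\qquad \|\nabla^l(s_m\psi(y/s_m)U_m)\|\le C2^ms_m^{1-l}.$$

Summing the first inequality over $m>k$ gives the bounds on $a$. Summing the second over $m\le k$ gives those on $b^0$. In the latter sum, use $\eta_m\le1$ for $l=0$, $\eta_m\ge1/(k+1)$ for $l=2$, and $\eta_m\ge2^{-m/4}$ for $l=3$.

**Property (iii).** Every factor involving $x_j$, other than $\varphi_0(x_j)$, is constant for $x_j<1/4$. For $l\ge2$, the function $q_l$ contains a factor $\chi(x_{l-1}/s_m)$, so it vanishes near $x_{l-1}=0$. These facts and $\varphi_0(0)=0$ prove (iii).

**Property (iv).** By induction, $V_I+2\varphi(1)\in[0,g_m]$ at level $m$. Hence $g_{m-1}+V_{I^+}-V_{I^-}\ge0$. This is the coefficient of $\nabla\chi_I$ when the recursion is differentiated. It follows that $\partial_jV$ is at least the weighted sum of the derivatives of the $\varphi$ and $\varphi_0$ terms, all of which are nonnegative.

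Starting at the root, move to the child of weight one as long as $\chi_I\in\{0,1\}$. If the walk stops at an internal interval of level $m$, its midpoint $j$ satisfies $s_m<x_j<2s_m$. Then $\partial_jV\ge\varphi'(x_j/s_m)\ge1$.

Otherwise the walk reaches a leaf $[j-1,j)$. Since $x_{T-1}=0$, we have $j<T$. Thus $j$ is the midpoint of an ancestor, of some level $m$, at which the walk turned left. In particular, $x_j<2s_m\le2T$. Every later interval on the walk has right endpoint $j$ and weight one. Hence $\partial_jV\ge1$ whenever

$$x_j\in[-1,2]\cup\bigcup_{l=1}^m[s_l/2,2s_l]=[-1,2s_m].$$

The only remaining possibility is $x_j<-1$. ∎

## A.8 PROOF OF THEOREM 3

**Step 1: normalized instances.** A sample $\xi$ consists of independent Bernoulli($p$) bits $\xi_1,\dots,\xi_T$. We use ownership coefficients $o_{ij}$ of two kinds.

- For oracle bounds, $o_{ij}=1$ and $\phi=1$.
- For round bounds, take disjoint client groups $I_0,I_1$, each of size $N/\phi$. Set $o_{ij}=\phi$ if $i\in I_{j\bmod2}$, and $o_{ij}=0$ otherwise.

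In both cases $\operatorname{avg}(o_{ij})=1$ and $\operatorname{rms}(o_{ij})=\sqrt\phi$.

Let $\zeta_i=1$ for $\lfloor N/2\rfloor$ clients and $\zeta_i=-\lfloor N/2\rfloor/\lceil N/2\rceil$ for the rest. Then $\operatorname{avg}(\zeta_i)=0$ and $1/2\le|\zeta_i|\le1$. Write $\tilde q_i=\sum_jo_{ij}\xi_jq_j/p$. The normalized instances have envelope parameter $\lambda'\ge C_0$, where $C_0$ is a large absolute constant.

*Instance A* has $\Lambda\ge\max\{C_0,\phi\}$, $\mathcal K=[0,3T]^T\times\{0\}$ and

$$\tilde f_i(x,y)=-a(x)+2\lambda'\Lambda^2\zeta_iy+\frac{b^0(x,y)+\psi(y)\tilde q_i(x)}{\zeta_i\Lambda^2}.$$

*Instance B* has $\Lambda=1$, $\phi\le3$, $\mathcal K=[0,3T]^T$ and $\tilde f_i(x)=-a(x)-\tilde q_i(x)$.

In both, let $h=\frac{\lambda'}2\operatorname{dist}(\cdot,\mathcal K)^2$. Then $H=\frac{\lambda'}4\operatorname{dist}(\cdot,\mathcal K)^2$ and

$$G(w,u)=u+\tfrac{\lambda'}2(z-\operatorname{proj}_{\mathcal K}z),\qquad z=w-u/\lambda'.\tag{11}$$

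Each $f_i+h$ is coercive, and proximal calls never enlarge a support.

**Step 2: if $x_{T-1}=0$, then $\|\nabla F\|>1/10$.** Suppose otherwise, and take $j$ from Lemma 5(iv).

For Instance A, put $b_i=b^0+\psi\,\mathbb E\tilde q_i$ and $b=\operatorname{avg}(b_i)$. By Lemma 5(ii),

$$\|\nabla b_i\|\le C\Lambda,\qquad \|\nabla^2b_i\|\le C((k+1)^2+\phi)\le C\Lambda,\qquad \|\nabla^2f_i\|\le C/\Lambda.$$

Let $G^0=G(w,(-\nabla a,0))$, and let $e_y$ be the unit vector in the $y$ direction. Equation (11) gives $G_i=G^0+\lambda'\Lambda^2\zeta_ie_y+O(1/\Lambda)$. Substituting in (2) and using $\operatorname{avg}(\zeta_i)=0$,

$$\nabla F=(I-\nabla^2f/\lambda')G^0-\nabla\partial_yb+O(1/\Lambda).$$

Our supposition first implies $\|G^0\|\le C\Lambda$, and then

$$\|G^0-\nabla\partial_yb\|\le\frac1{10}+\frac C{\lambda'}+\frac C\Lambda<\frac12.\tag{12}$$

The $y$ component of this vector is $\lambda'y/2-\partial_y^2b$. Since $\partial_y^2b(x,0)=0$ and $\|\nabla^3b\|\le C$, we have $|\partial_y^2b|\le C|y|$. Thus (12) forces $|y|<1$, where $\partial_yb=V-a$. The $x_j$ component is therefore

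$$-\partial_jV+\tfrac{\lambda'}2\min\{z_j,0\},\qquad z_j=x_j+\partial_ja/\lambda'\le3T.$$

It is at most $-1$ if $\partial_jV\ge1$. If $x_j<-1$, then $z_j=x_j$, and it is again at most $-1$. Both cases contradict (12).

For Instance B, we have $f=-V$, $\|\nabla^2f_i\|\le C$ and $\|\nabla f_i-\nabla f\|\le C$. Let $\bar G=\operatorname{avg}(G_i)$. Then (2) gives $\|\nabla F-\bar G\|\le C(1+\|\bar G\|)/\lambda'$, so $\|\bar G\|<1/2$. On the other hand,

$$\bar G_j=-\partial_jV+\tfrac{\lambda'}2\operatorname{avg}(\min\{z_{ij},0\}),\qquad z_{ij}=x_j-\partial_jf_i/\lambda'\le3T.$$

If $x_j<-1$, then $|\partial_jf_i|\le C$ and $z_{ij}\le-1/2$. So $\bar G_j\le-1$ in both cases of Lemma 5(iv), a contradiction.

**Step 3: $F(0)-\inf F\le CT$.** In both instances, $|f|\le CT$ and $\|\nabla_xf_i\|^2\le C\sqrt T$. The $x$ part of the $H$ term in (1) is nonnegative, and is $O(\sqrt T)$ at the origin. This settles Instance B.

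In Instance A, the remaining contribution to $F$ is

$$\frac{\lambda'y^2}4-\frac{y\,\partial_yf}2-\frac{\operatorname{avg}((\partial_yf_i)^2)}{4\lambda'}=\frac{\lambda'}4\Big(y-\frac{\partial_yf}{\lambda'}\Big)^2-\lambda'\Lambda^4\operatorname{avg}(\zeta_i^2)-\partial_yb+O(1).$$

Here $|\partial_yf|\le C$, so the square is $O(1)$ at the origin. The second term is constant and $|\partial_yb|\le CT$, which proves the claim.

**Step 4: scaling and progress.** Let $\delta=20\epsilon$. Replace each sample loss by $\delta r\tilde f_i(\cdot/r)$ and $h$ by $\delta rh(\cdot/r)$, and take $\lambda'=\lambda r/\delta$. The objective with parameter $\lambda$ becomes $\delta rF(\cdot/r)$. Derivatives of order $l$ are multiplied by $\delta r^{1-l}$.

Choose $T$ to be the largest power of two with $CT\delta r\le\Delta$, so that (A1) holds. Suppose $T\ge2$. By Step 2, the gradient norm exceeds $2\epsilon$ whenever $x_{T-1}=0$. The algorithm must therefore expose $x_{T-1}$ with probability at least $3/4$.

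Call the largest exposed $x$ index the *progress*. By Lemma 5(iii), a call at progress $j-1$ can increase it only to $j$, and only if $o_{ij}\xi_j\ne0$.

With alternating ownership, no client can expose two consecutive new coordinates in one round. Progress per round is at most one, and occurs with conditional probability at most $\min\{1,S/\phi\}$.

For oracle counts, order the calls within each round by client. Since $q_j$ vanishes on $x_j=0$, a reply depends on $\xi_j$ only through entries that would expose $j$, as long as $j$ is unexposed. Given the past, that bit of any sample is thus either known to be zero or still Bernoulli($p$). Each call makes progress with conditional probability at most $p$, even when samples are reused.

The expected final progress is at least $\frac34(T-1)$. Summing the conditional probabilities up to termination gives

$$\mathbb E[\text{rounds}]\gtrsim\max\{1,\phi/S\}\frac\Delta{\epsilon r},\qquad \mathbb E[\text{calls}]\gtrsim\frac\Delta{p\epsilon r},\tag{13}$$

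for the respective choices of ownership.

**Step 5: parameters for Instance B.** After scaling, its gradient dissimilarity is $O(\epsilon)$. Its second and third derivatives are $O(\epsilon/r)$ and $O(\epsilon/r^2)$. Any $r\ge C\sqrt{\epsilon/\rho}$ therefore ensures (A2), the individual form of (A3), and $\lambda'\ge C_0$, because $\sqrt{\rho\epsilon}\le L<\lambda$.

For (a), take $p=1$, groups of size $\lfloor N/2\rfloor$, and $r=C\max\{\sqrt{\epsilon/\rho},\epsilon/\gamma_H\}$. Then (A5) holds and (13) gives the claim. If $\gamma_H=0$ or no $T\ge2$ is available, the claim follows from the charge of one round.

For the second term of (d), take $o_{ij}=1$, so that the clients are identical. Set $r=C\sigma_G/\sigma_H$ and $p=\min\{1,C\epsilon^2/\sigma_G^2\}$. The gradient variance is $O(\epsilon^2(1-p)/p)$, and the Hessian variance obeys the same bound divided by $r^2$. Hence (A4) holds. The hypotheses of (d) ensure $r\ge C\sqrt{\epsilon/\rho}$ and $T\ge2$. Now (13) gives $\Omega(\sigma_G\sigma_H\Delta/\epsilon^3)$ calls.

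**Step 6: parameters for Instance A.** Assume for this step that

$$\rho\tau^2\ge C\phi^{5/2}\epsilon,\qquad \tau\gamma_H\ge C\epsilon\big(\phi+\log^2(2+\rho\tau^2/\epsilon)\big).\tag{14}$$

Let $R_1=C_1\phi^{1/4}\sqrt{\epsilon/\rho}$. We choose $C_1$ large relative to $C_0$, and the constant in (14) larger still. Let $\Lambda$ be the power of two in $(\tau/(16R_1),\tau/(8R_1)]$, and put $r=R_1/\Lambda$. Then

$$\Lambda\ge\max\{C_0,\phi\},\qquad \frac\tau{16}<r\Lambda^2\le\frac\tau8,\qquad r\asymp\frac{C_1^2\sqrt\phi\,\epsilon}{\rho\tau},\qquad r\le C_1\sqrt{\epsilon/\rho}.$$

The hypothesis $\lambda\ge\rho\tau$ gives $\lambda'\ge C_0$. The bound on $\epsilon$ in terms of $\rho\Delta^2$ gives $T\ge2$. The remaining conditions follow from Lemma 5(ii):

- The Hessians have norm at most $C\delta/R_1\le\sqrt{\rho\epsilon}\le L$.
- The third derivatives have rms at most $C\delta\sqrt\phi/R_1^2\le\rho$. When $\phi\le3$, each is individually at most $\rho$.
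- The gradient dissimilarity is at most $\delta(2\lambda'\Lambda^2+C/\Lambda)\le4\lambda r\Lambda^2\le\gamma_G$.
- The Hessian dissimilarity is at most $C\delta((k+1)^2+\phi)/(r\Lambda^2)\le\gamma_H$, by (14).

With $p=1$ and alternating ownership, (13) gives

$$\mathbb E[\text{rounds}]\gtrsim\frac{\max\{1,\phi/S\}}{\sqrt\phi}\cdot\frac{\rho\tau\Delta}{\epsilon^2}.\tag{15}$$

For (b), if $\rho\tau^2\ge C\epsilon$, apply (15) with groups of size $\lfloor N/2\rfloor$. In this case $\rho\tau\gtrsim\sqrt{\rho\epsilon}$, so (15) is the required bound. Otherwise $\rho\tau\lesssim\sqrt{\rho\epsilon}$, and (9) gives $\gamma_H\gtrsim\sqrt{\rho\epsilon}$. Then (b) follows from (a).

For (c), combine (b) with (15) for groups of size one, that is, $\phi=N$.

It remains to prove the first term of (d). If $\rho\tau^2<C\epsilon$, then $\rho\tau^3\sigma_H^2/\epsilon\lesssim\sigma_H^2\sqrt{\epsilon/\rho}\le\sigma_G\sigma_H$, and Step 5 suffices.

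Otherwise (14) holds with $\phi=1$, because

$$\frac{\tau\gamma_H}\epsilon=\sqrt{\frac{\rho\tau^2}\epsilon}\cdot\frac{\gamma_H}{\sqrt{\rho\epsilon}}\ge c^{-1/2}\sqrt{\frac{\rho\tau^2}\epsilon}.$$

Take $o_{ij}=1$ and $p=\min\{1,C\epsilon^2/(\tau\sigma_H)^2\}$. The Hessian variance is at most

$$C'\frac{1-p}p\cdot\frac{\delta^2}{(r\Lambda^2)^2}\le\frac{\sigma_H^2}{C_1^2},$$

once $C$ is large relative to the absolute constants $C'$ and $C_1$. The gradient variance is at most $r^2$ times this bound, hence at most $\sigma_H^2\epsilon/\rho\le\sigma_G^2$. Thus (A4) holds, and (13) gives $\Omega(\rho\tau^3\sigma_H^2\Delta/\epsilon^4)$ calls. Taking the harder of the two instances proves (d). ∎
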